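\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Ys}{Y^{\star}}
\newcommand{\HH}{\mathcal{H}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Optimal Design-Based Inference on Majority Labels,\\ up to a Universal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An annotation study can draw on a free machine score, cheap votes from annotators, and an expensive adjudicator. We ask how precise its conclusions can be when these sources are combined in the best possible way. We consider a binary label defined by the majority of an annotator population, votes sampled independently from that population, and an adjudicator who reports the label exactly at a known price. For weighted means of the label, we determine the smallest variance of an unbiased estimator, over all adaptive labeling protocols, up to a universal constant. The formula is explicit. It holds for every distribution of items, every price, and every expected budget, without smoothness or margin conditions. A nested, multi-tier version of partially adjudicated design-based supervised learning, tuned to the distribution, attains it. Biased estimators cannot improve on it in the local asymptotic minimax sense. When the conditional density of the vote share is bounded above and below near a tie, the variance due to labeling grows as the squared logarithm of the adjudicator's price, whereas any bounded number of coders per item gives at least linear growth.
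\end{abstract}

\section{Introduction}

Design-based supervised learning (DSL) and prediction-powered inference use a probability sample of trusted labels to correct analyses based on machine labels \citep{egami2023,angelopoulos2023}. \citet{chew2026} pointed out that the human labels in such a sample are often noisy too. Their partially adjudicated estimator, PA-DSL, places a second correction inside the first. Coders label an audit sample, and an expert reviews a random part of it. They then ask how much adjudication to purchase and which items to send to the expert, and they explore this question by simulation.

The question extends beyond the choice of two sampling rates. An analyst could request a third or a thirtieth coder, revisit an item, bypass the coders, or use a different estimator. Existing allocation methods optimize label probabilities or a budget over given sources \citep{zrnic2024,cowen2026}. Methods that avoid trusted labels rely on a measurement model \citep{egami2026}. We seek the limit over all protocols. We do so for the kind of target used in the Wikipedia study of Chew and Williams, in which a reference population of annotators defines the label.

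The closest results concern mixtures of coins. \citet{lee2021} show that estimating the fraction $\rho$ of coins with positive bias to accuracy $\epsilon$ takes order $\rho/(t^2\epsilon^2)$ adaptive tosses when every bias is at least $t$ from zero. When both class distributions are known and the tosses per coin are capped, they also describe a near-optimal procedure through a linear program. \citet{giles2019} obtain cost $O(\epsilon^{-2}\log^2\epsilon)$ for threshold probabilities under a bounded density. \citet{wang2022} treat quantiles, \citet{lin2026} give minimax rates over margin classes with a fixed number of votes per item, and \citet{nguyen2026} studies worst-case costs for convex functionals. These results do not give an explicit bound for each individual distribution, and they involve neither a machine score nor an adjudicator.

\paragraph{Contributions.}
First, under the voting and adjudication assumptions of Section~\ref{sec:setup}, we give a formula for the optimal variance that is correct up to a universal constant for every distribution and every price. Second, we show that the nested correction behind PA-DSL attains it when given enough tiers. Third, we derive consequences for the value of the machine score and of the expert. For a finite price and a fixed budget per item, we also show that the design can be learned from a pilot sample as the frame grows.

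Several ingredients come from earlier work. The nested estimator is that of \citet{robins1994} and \citet{rhee2015}. The sequential tests have the triangular boundaries of \citet{anderson1960}, used asymmetrically in the spirit of \citet{lee2021}. The logarithmic factor in our formula is an analogue of the gap entropy of \citet{chen2016} and \citet{chen2017}, which goes back to \citet{farrell1964}. Splitting a likelihood into the scales that a procedure has and has not reached also appears in \citet{nguyen2026}, who credits preprints of Dewasurendra for closely related arguments. The main new step is a least favorable direction for an arbitrary distribution, whose information is bounded by cost with no loss from summing over scales.

\section{Setup: Votes, Adjudication, and Target Estimand}
\label{sec:setup}

\paragraph{Observed data.}
The frame consists of $N$ items $(W_i,U_i)$ drawn independently from a law $P$. The Euclidean vector $W_i=(X_i,Q_i)$ contains covariates and a machine score, and is observed for free. The unobserved \emph{margin} $U_i\in[-1,1]$ is the share of the annotator population that would label item $i$ positive, minus the share that would label it negative. The label of interest is
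\[
\Ys_i=\one\{U_i>0\}.
\]
We call $\{U>0\}$ the side $+$ and $\{U\le0\}$ the side $-$.

\paragraph{Target estimand.}
For a known bounded function $a$, the target is $\theta(P)=\E[a(W)\Ys]$. Prevalence corresponds to $a\equiv1$. Logistic regression coefficients reduce to this form by linearization (Proposition~\ref{prop:logit}).

\paragraph{Identifying assumptions.}
We place no restriction on $P$. The two assumptions concern how labels are collected.

\begin{assumption}[Randomly sampled votes]\label{as:votes}
A vote costs one unit. Given the items, all votes are independent, and each vote on item $i$ takes values in $\{-1,1\}$ with mean $U_i$.
\end{assumption}

\begin{assumption}[Exact adjudication]\label{as:adj}
Adjudicating item $i$ reveals $\Ys_i$ at a known price $c\in[1,\infty]$. The value $c=\infty$ means that no adjudicator is available.
\end{assumption}

Assumption~\ref{as:votes} describes drawing a new anonymous annotator at random for each vote. It does not require annotators to be accurate or alike. Both assumptions are in force throughout.

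\paragraph{Valid procedures.}
A \emph{protocol} repeatedly chooses an item and buys a vote or an adjudication, until it stops. Its choices may depend on all $W_i$, on all earlier answers, and on external randomization. A \emph{procedure} is a protocol together with an estimator $\hat\theta$. It is \emph{valid at $P$} if it is unbiased under every law that has a bounded density with respect to $P$. Every design-unbiased procedure is valid at every $P$. Define
\[
V^\star(P;N,n)=\inf\bigl\{\Var_P(\hat\theta):\ \text{the procedure is valid at $P$ and }\E_P[\cost]\le n\bigr\}.
\]

\paragraph{The difficulty of a distribution.}
Let $\nu$ be a law for $U$. For each \emph{level} $\ell=0,1,\dots$, put
\[
F^+_\ell=\nu\bigl((0,2^{-\ell}]\bigr),\quad
F^-_\ell=\nu\bigl([-2^{-\ell},0]\bigr),\quad
F_\ell=F_\ell^++F_\ell^-,\quad
m_\ell=\min\{F^+_\ell,F^-_\ell\}.
\]
Thus $F_\ell$ is the share of items within $2^{-\ell}$ of a tie, and $m_\ell$ is the error incurred by giving all of them the same label. Note that $m_\ell\downarrow0$, because $F_\ell^+\downarrow0$. When $F_\ell>0$, put
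\[
z_\ell=4^\ell F_\ell,\qquad
Z_\ell=1+\sum_{k\le\ell}z_k,\qquad
\gamma_\ell=1+\log\frac{Z_\ell}{z_\ell},\qquad
\omega_\ell=\min\{c,\,4^\ell\gamma_\ell\}.
\]
Here $4^\ell$ is the order of the number of votes needed to detect a margin $2^{-\ell}$. The factor $\gamma_\ell$ pays for testing at many levels.

Call level $\ell$ \emph{relevant} if $m_\ell>0$ and $4^k\gamma_k<c$ for all $k<\ell$. The relevant levels form an initial segment of the nonnegative integers. \emph{All sums over levels below are restricted to relevant levels.} Define
\begin{equation}\label{eq:H}
\boxed{\;
K(r)=\sum_{\ell:\,m_\ell>r}\omega_\ell F_\ell,\qquad
H(\nu)=\int_0^{m_0}\sqrt{\frac{K(r)}{r}}\,dr,\qquad
\HH=\E\bigl[\,|a(W)|\,H(\nu_W)\bigr],\;}
\end{equation}
where $\nu_w$ is the conditional law of $U$ given $W=w$.

We write $C$ for a positive universal constant that may change from line to line. Unless stated otherwise, $\lesssim$ and $\asymp$ hide only universal constants.

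\section{Estimator: Multi-Tier Partially Adjudicated DSL}
\label{sec:estimator}

Fix an item with features $w$, and compute the quantities above from $\nu=\nu_w$. Suppose first that $m_0>0$. For $j\ge1$, set
\begin{equation}\label{eq:blocks}
\begin{gathered}
r_j=2^{-j}m_0,\qquad
I_j=\{\ell\text{ relevant}:r_j<m_\ell\le2r_j\},\\
\Delta_j=\sum_{\ell\in I_j}\omega_\ell F_\ell,\qquad
\bar K_j=\sum_{i\le j}(j-i+1)\Delta_i .
\end{gathered}
\end{equation}
The blocks $I_j$ are finite, possibly empty, and partition the relevant levels in increasing order.

\paragraph{Step 1 --- Provisional labels.}
The \emph{test for side $+$} has parameters $t,\alpha,\alpha'>0$. It draws fresh votes, with running sum $S_k$. It declares $+$ as soon as $S_k\ge\alpha/t+kt/4$, and it gives up as soon as $S_k\le-\alpha'/t+kt/2$. If both occur together, it gives up. The test for side $-$ is its mirror image.

The \emph{labeler with tolerance $r>0$} goes through $\ell=0,1,\dots$ as follows.
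\begin{enumerate}
\item If $m_\ell\le r$, it outputs the side with the larger $F^\pm_\ell$.
\item Otherwise, if $4^\ell\gamma_\ell\ge c$, it outputs the adjudicated label.
\item Otherwise it runs the test for each side $s$, with
\[
t=2^{-\ell-1},\qquad
\alpha=2\log\frac{2F^{-s}_\ell Z_*}{r\,z_\ell},\qquad
\alpha'=\log\frac{2F^s_\ell}{\max\{F^s_{\ell+1},r\}}.
\]
If some side is declared, it outputs that side, choosing $+$ if both are. If not, it moves to the next level.
\end{enumerate}
Here $Z_*$ is the value of $Z_\ell$ at the last level where case 3 can be reached.

Let $\widehat Y_0\in\{0,1\}$ be the more probable label given $w$. Let $J$ be the first $j\ge1$ with $\bar K_j\ge c$, so that $J=\infty$ if $c=\infty$. For $1\le j<J$, let $\widehat Y_j$ be the output of the labeler with tolerance $r_j$. If $J<\infty$, let $\widehat Y_J=\Ys$ be the adjudicated label.

\paragraph{Step 2 --- Nested correction.}
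For constants $\lambda,\varepsilon\ge0$, tier $j$ has inclusion probability
\begin{equation}\label{eq:pi}
\pi_j=\min\Bigl\{1,\ \max\bigl\{\varepsilon,\ \lambda\,|a(w)|\sqrt{r_j/\bar K_j}\bigr\}\Bigr\}.
\end{equation}
These probabilities are nonincreasing in $j$. Draw one uniform random number for the item, and let $V_j$ indicate that it is at most $\pi_j$. Compute $\widehat Y_j$ only if $V_j=1$, and form the pseudo-outcome
\begin{equation}\label{eq:Y}
\widetilde Y=\widehat Y_0+\sum_{j=1}^J\frac{V_j}{\pi_j}\bigl(\widehat Y_j-\widehat Y_{j-1}\bigr),
\end{equation}
with $0/0=0$. If $m_0=0$, use a single adjudication tier with $\pi_1=\varepsilon$. With two tiers, \eqref{eq:Y} has the form of the PA-DSL pseudo-outcome.

\paragraph{Step 3 --- Downstream estimate.}
Return $\hat\theta=N^{-1}\sum_i a(W_i)\widetilde Y_i$, or use $\widetilde Y_i$ in place of $\Ys_i$ in a regression score.

\paragraph{Why $\widetilde Y$ is design-valid.}
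If $c<\infty$ and $\varepsilon>0$, averaging \eqref{eq:Y} over the uniform number leaves a telescoping sum equal to $\Ys$. This is true for every item, even when the design was tuned to the wrong distribution.

\begin{theorem}[Optimal variance]\label{thm:main}
Under Assumptions \ref{as:votes} and \ref{as:adj}, there is a universal constant $C$ such that, for every law $P$, bounded $a$, price $c\in[1,\infty]$, frame size $N\ge1$, and expected budget $n>0$,
\[
\frac1C\left\{\frac{\Var_P(a\Ys)}{N}+\frac{\HH^2}{n}\right\}
\ \le\ V^\star(P;N,n)\ \le\
\frac{\Var_P(a\Ys)}{N}+C\,\frac{\HH^2}{n}.
\]
When $\HH<\infty$, the estimator \eqref{eq:Y}, tuned to $P$, attains the upper bound. When $c<\infty$, it is design-unbiased under every law.
\end{theorem}

The first term is the variance with a fully labeled frame. We call $\HH^2/n$ the \emph{labeling variance}. Taking $c=\infty$ gives an exact criterion for doing without an expert: a valid procedure with finite variance and finite expected cost exists if and only if $\HH<\infty$. The next result shows that allowing bias does not change the labeling variance.

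\begin{theorem}[Local minimax risk]\label{thm:lam}
Fix $P$ and $\kappa\in(0,1/2]$. Let $\mathcal N$ consist of the laws that have the same $W$-marginal as $P$ and have density in $[1-\kappa,1+\kappa]$ with respect to $P$. Let
\[
\mathcal R_n=\inf\ \sup_{P'\in\mathcal N}\E_{P'}\bigl(\hat\theta-\theta(P')\bigr)^2,
\]
where the infimum is over all frame sizes, all protocols with expected cost at most $n$ throughout $\mathcal N$, and all estimators. Under Assumptions \ref{as:votes} and \ref{as:adj},
\[
\HH^2/C\le\liminf_{n\to\infty}n\mathcal R_n\le\limsup_{n\to\infty}n\mathcal R_n\le C\HH^2 .
\]
\end{theorem}

The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\section{Results}
\label{sec:results}

We draw five conclusions from these theorems. The proofs are in Appendix~\ref{app:cons}.

\paragraph{Claim 1: the cost of labeling one item determines the cost of inference.}
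Let $K^\star(r)$ be the infimum of the expected cost of labeling a single item drawn from $\nu$ with error probability at most $r$.

\begin{proposition}\label{prop:label}
For every $\nu$ and $c$,
$\displaystyle H(\nu)\asymp\int_0^{m_0}\sqrt{K^\star(r)/r}\,dr$.
\end{proposition}

Hence combining good individual labelers through nested corrections loses only a constant factor against all other ways of pooling information.

\paragraph{Claim 2: a score that only predicts disagreement has little value.}
Call $\nu$ \emph{$\eta$-balanced} if $m_\ell\ge\eta F_\ell$ for all $\ell\ge0$, where $\eta>0$.

\begin{proposition}\label{prop:bal}
For every $P$,
\[
\HH\le C\,\E\bigl[|a(W)|\min\{\sqrt c,\,1/|U|\}\bigr].
\]
If $\nu_W$ is almost surely $\eta$-balanced, then $\HH$ is at least $\eta/C$ times the same expectation.
\end{proposition}

If $a$ depends only on $X$, this expectation does not involve $Q$. Under balance, discarding the score therefore raises the labeling variance by a factor of at most $C/\eta^2$. For example, suppose that $U$ given $X$ is symmetric with no atom at zero. Even the perfect predictor of disagreement, $Q=|U|$, then gains only a universal constant.

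\paragraph{Claim 3: escalation can make the expert's price matter only logarithmically.}

\begin{proposition}\label{prop:log}
Suppose that $\E|a(W)|>0$ and $c<\infty$. Suppose also that, almost surely, $\nu_W$ has a density on a fixed interval $[-u_0,u_0]$ with values in a fixed interval $[f_0,f_1]\subset(0,\infty)$. Then $\HH^2\asymp(1+\log c)^2$, with constants depending on $u_0,f_0,f_1$ and $\E|a(W)|$. In contrast, every valid procedure that takes at most $k$ votes per item has variance at least $C_k'\,c/n$, where $C_k'>0$ depends only on these quantities and $k$.
\end{proposition}

The second statement covers PA-DSL with two coders, whatever its nuisance estimators and adjudication probabilities, as long as it is unbiased.

\paragraph{Claim 4: the formula covers known cases, and its entropy factor is needed.}
When $c=1$, we have $H=2\sqrt{m_0}$. With $g(w)=\E[\Ys\mid W=w]$, this gives $\HH\asymp\E\bigl[|a|\sqrt{g(1-g)}\bigr]$, the Neyman allocation value that underlies active inference \citep{zrnic2024}.

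When $\nu$ has mass $\rho\le1/2$ at $t>0$ and the rest at $-t$, we have $F_\ell=1$, $m_\ell=\rho$ and $\gamma_\ell\asymp1$ for $2^{-\ell}\ge t$. Thus $H^2\asymp\rho\min\{c,t^{-2}\}$. For $c=\infty$ this is the rate of \citet{lee2021}.

Finally, take $c=\infty$ and $L\ge2$. Give $\nu$ masses proportional to $4^{-\ell}$ at $-2^{-\ell}$ for $0\le\ell\le L$, and to $4^{-L}$ at $+2^{-L}$. For $\ell\le L$ we have $z_\ell\asymp1$, $\gamma_\ell\asymp\log(\ell+2)$ and $m_\ell=m_0\asymp4^{-L}$. Hence $H^2\asymp4^{-L}L\log L$. Dropping $\gamma_\ell$ from the formula would miss the unbounded factor $\log L$.

\paragraph{Claim 5: the design can be learned, and the bound applies to regression.}

\begin{proposition}\label{prop:learn}
Fix $c<\infty$, a bounded $a$, and a budget per item $\bar n>0$. There is a sequence of procedures that does not depend on $P$, is unbiased under every law, and has the following property. For each $P$, its expected cost is at most $\bar nN$ for all large $N$, and
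\[
\limsup_{N\to\infty}N\Var_P(\hat\theta)\le\Var_P(a\Ys)+C\HH^2/\bar n .
\]
\end{proposition}

\begin{proposition}\label{prop:logit}
Suppose that $X$ is bounded, that $\beta$ solves $\E[X\{\Ys-\expit(X^\top\beta)\}]=0$, and that $\Sigma=\E[XX^\top\expit'(X^\top\beta)]$ is nonsingular. Compute $\HH$ with $a(W)=(\Sigma^{-1}X)_1$. Then the lower bound of Theorem~\ref{thm:lam} holds for the coordinate $\beta_1$.

If $c<\infty$ and $n=\bar nN$ with $\bar n$ fixed, let $\hat\beta$ solve the empirical score equation with the pseudo-outcomes \eqref{eq:Y}, tuned to $P$. Then $\sqrt N(\hat\beta_1-\beta_1)$ is asymptotically normal with mean zero and variance at most
\[
\Var\bigl[a(W)\{\Ys-\expit(X^\top\beta)\}\bigr]+C\HH^2/\bar n .
\]
\end{proposition}

\section{Discussion}

\paragraph{What the machine score contributes.}
The score enters \eqref{eq:H} only through the conditional masses $F_\ell^\pm$. By Proposition~\ref{prop:bal}, a large gain requires the score to break the balance between the two sides at some level. It must say which way an item leans. Saying that the item is contentious is not enough.

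\paragraph{Design implications.}
Each additional tier aims to halve the error of the provisional label. Its inclusion probability is proportional to the square root of its error divided by its cost. Within a tier, an item receives more votes only while it looks close to a tie, and it goes to the expert when the next level of testing would cost about as much as adjudication. A last adjudication tier with a positive floor makes the estimator design-unbiased even if the tuning is wrong.

\paragraph{Scope and limitations.}
The constant $C$ is not optimized and may be large, and we report no experiments. Budgets are in expectation. The design in Theorem~\ref{thm:main} depends on $P$, and the learned design of Proposition~\ref{prop:learn} has only a pointwise asymptotic guarantee. The lower bounds assume anonymous, independently sampled annotators, so they do not cover protocols that learn about individual coders. Fallible adjudicators and labels with more than two classes are not treated.

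\appendix

\section{Properties of the Difficulty}
\label{app:prop}

\begin{lemma}\label{lem:prop}
Suppose that $m_0>0$. On the relevant levels:
\begin{enumerate}
\item[(a)] $4^\ell\le4\omega_\ell$, \ $\sum_{k\le\ell}\omega_k\le3\omega_\ell\le3c$, \ and \ $\sum_{k\le\ell}\sqrt{\omega_k}\le5\sqrt{\omega_\ell}$;
\item[(b)] the sequence $g_\ell=4^{-\ell}\omega_\ell F_\ell$ is nonincreasing;
\item[(c)] $H(\nu)\asymp\sum_j\sqrt{r_j\Delta_j}\asymp\sum_j\sqrt{r_j\bar K_j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $y_\ell=Z_\ell/z_\ell$. Since $z_{\ell+1}\le4z_\ell$, we have $y_{\ell+1}\ge1+y_\ell/4\ge\sqrt{y_\ell}$. Hence $\gamma_{\ell+1}\ge\gamma_\ell/2$, and $4^\ell\gamma_\ell$ at least doubles from one level to the next. Only the last relevant level can be capped at $c$, so both sums are bounded by a geometric series plus one term. If $\ell\ge1$ is relevant, then $4^{\ell-1}<c$. Together with $\gamma_\ell\ge1$ and $c\ge1$, this gives $4^\ell\le4\omega_\ell$.

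(b) Let $x_\ell=4^{-\ell}Z_\ell$, so that $x_0=2$ and $x_{\ell+1}=x_\ell/4+F_{\ell+1}$. Induction gives $x_\ell\ge4F_\ell/3$, and therefore $x_{\ell+1}\le x_\ell$. The function $F\{1+\log(x/F)\}$ is nondecreasing in both arguments on $0<F\le x$. Thus $F_\ell\gamma_\ell$ is nonincreasing. It equals $g_\ell$, except possibly at the last level, where $g_\ell$ may be smaller.

(c) Since $K$ is nonincreasing, $H\asymp\sum_j\sqrt{r_jK(r_j)}$. We have $\Delta_j\le K(r_j)\le\bar K_j$. By subadditivity of the square root,
\[
\sum_j\sqrt{r_j\bar K_j}\le\sum_i\sqrt{r_i\Delta_i}\ \sum_{k\ge0}\sqrt{(k+1)2^{-k}}.\qedhere
\]
\end{proof}

\section{Upper Bound}
\label{app:upper}

\paragraph{One test.}
Consider the test for side $+$, with $t\le1/2$, on an item with margin $u$. By Hoeffding's lemma, $\exp\{(t/2)(S_k-kt/4)\}$ is a supermartingale if $u\le0$, and $\exp\{-t(S_k-kt/2)\}$ is a supermartingale if $u\ge t$. The maximal inequality gives
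\begin{equation}\label{eq:testerr}
\PR_u(\text{declare})\le e^{-\alpha/2}\quad(u\le0),\qquad
\PR_u(\text{give up})\le e^{-\alpha'}\quad(u\ge t).
\end{equation}
Apply Wald's identity to the lower boundary when $u\le0$, and to the upper boundary when $u\ge t$. Also, the two boundaries cross at $k=4(\alpha+\alpha')/t^2$. The expected number of votes is therefore at most
\begin{equation}\label{eq:testcost}
Ct^{-2}\times
\begin{cases}
1+\alpha',&u\le0,\\
1+\alpha,&u\ge t,\\
1+\alpha+\alpha',&\text{for every }u.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:labeler}
If $U\sim\nu$, the labeler with tolerance $r_j$ has error probability at most $4r_j$ and expected cost at most $C\bar K_j$.
\end{lemma}

\begin{proof}
Write $r=r_j$. We claim that an item is on side $s$ and reaches level $\ell$ with probability at most $2\max\{F^s_\ell,r\}$. This is clear for $\ell=0$. Suppose that it holds at a level where the tests are run. There $m_\ell>r$, so the bound equals $2F^s_\ell$. An item on side $s$ that moves on either has $|U|\le t=2^{-\ell-1}$, or has $|U|>t$ and is missed by the test for $s$. By \eqref{eq:testerr}, the total probability is at most
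\[
F^s_{\ell+1}+2F^s_\ell e^{-\alpha'}\le2\max\{F^s_{\ell+1},r\},
\]
which proves the claim.

At level $\ell$, side $s$ is falsely declared with probability at most $2F^{-s}_\ell e^{-\alpha/2}=rz_\ell/Z_*$. Summing over sides and levels gives at most $2r$. By the claim, the default output in case 1 is wrong with probability at most $2r$. Adjudication is never wrong. This proves the error bound.

If case 2 occurs at level $\ell$, its expected cost is at most $2cF_\ell=2\omega_\ell F_\ell$. By the claim and \eqref{eq:testcost}, the test for side $s$ at level $\ell$ has expected cost at most
\[
C4^\ell\bigl\{F_\ell+F^{-s}_\ell\alpha'+F^s_\ell\alpha+F^s_{\ell+1}\alpha'\bigr\}.
\]
We use the inequality $x\log(y/x)\le y$ twice. First, $\alpha'\le1+\log(F^s_\ell/F^s_{\ell+1})$ when $F^s_{\ell+1}>0$, so $F^s_{\ell+1}\alpha'\le2F_\ell$. Second, for either side $s$,
\[
F^s_\ell\log(F^{-s}_\ell/r)\le F_\ell\{1+\log(m_\ell/r)\}.
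\]
The expected cost of the two tests is thus at most
\[
Cz_\ell\{1+\log(m_\ell/r)+\log(Z_*/z_\ell)\}.
\]
Now $\log(Z_*/z_\ell)\le\gamma_\ell+\log(Z_*/Z_\ell)$. Summing over the tested levels,
\[
\sum z_\ell\log(Z_*/Z_\ell)\le\int_0^{Z_*}\log(Z_*/x)\,dx=Z_*\le2\sum z_\ell .
\]
At tested levels $z_\ell\gamma_\ell=\omega_\ell F_\ell$. The total expected cost is therefore at most
\[
C\sum_{\ell:\,m_\ell>r_j}\omega_\ell F_\ell\{1+\log(m_\ell/r_j)\}\le C\bar K_j.\qedhere
\]
\end{proof}

\paragraph{Variance of the nested correction.}
First let $c<\infty$, and put $V_0=\pi_0=1$ and $r_0=m_0$. Regard all $\widehat Y_j$ as generated in advance, independently of the uniform number. Summation by parts gives
\begin{equation}\label{eq:mart}
\widetilde Y-\Ys=\sum_{j=1}^J\Bigl(\frac{V_j}{\pi_j}-\frac{V_{j-1}}{\pi_{j-1}}\Bigr)(\Ys-\widehat Y_{j-1}).
\end{equation}
The sequence $V_j/\pi_j$ is a martingale, and its $j$th increment has variance $1/\pi_j-1/\pi_{j-1}\le1/\pi_j-1$. When $a(W)\ne0$ and $\lambda>0$, Lemma~\ref{lem:labeler} and Lemma~\ref{lem:prop}(c) give
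\[
\E[(\widetilde Y-\Ys)^2\mid W]\le4\sum_{j=1}^J\Bigl(\frac1{\pi_j}-1\Bigr)r_{j-1}
\le\frac{C\,H(\nu_W)}{\lambda|a(W)|}.
\]
If $m_0=0$, the left side is zero. Hence $\E[a^2(\widetilde Y-\Ys)^2]\le C\HH/\lambda$.

\paragraph{Expected cost.}
Level $0$ belongs to $I_1$, so $\Delta_1\ge1$ and $\bar K_j\ge j$. Thus $J\le\lceil c\rceil$. Each tier $j\le J$ has expected cost at most $C\min\{\bar K_j,c\}$. The expected cost per item is therefore at most $C_0(\lambda\HH+\varepsilon c^2)$ for a universal $C_0$. Choose
\[
\lambda=\frac{n}{2C_0N\HH},\qquad \varepsilon=\min\Bigl\{1,\frac{n}{2C_0Nc^2}\Bigr\},
\]
with $\lambda=0$ if $\HH=0$. In that case $a(\widetilde Y-\Ys)=0$ almost surely. The total expected cost is at most $n$. Since $\E[\widetilde Y\mid W,U]=\Ys$,
\[
\Var(\hat\theta)=\frac{\Var(a\Ys)+\E[a^2(\widetilde Y-\Ys)^2]}{N}\le\frac{\Var(a\Ys)}N+C\frac{\HH^2}{n}.
\]

\paragraph{No adjudicator.}
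Let $c=\infty$ and $\HH<\infty$, and take $\varepsilon=0$. Items with $a(W)=0$ or $m_0=0$ receive no queries and contribute no error. For the other items $\pi_j\to0$, so almost surely only finitely many $V_j$ are nonzero. Identity \eqref{eq:mart} then holds with $J=\infty$. After multiplication by $a(W)$, its partial sums form an $L^2$-bounded martingale, by the same variance bound. Hence $\E[a(\widetilde Y-\Ys)\mid W,U]=0$ almost surely under $P$, and the procedure is valid at $P$. The cost and variance bounds are unchanged. This completes the upper bound in Theorem~\ref{thm:main}.

For Theorem~\ref{thm:lam}, use this procedure with budget $n/2$. Under any $P'\in\mathcal N$, the expected cost and $\E[a^2(\widetilde Y-\Ys)^2]$ grow by a factor of at most $3/2$. Letting $N\to\infty$ gives $\mathcal R_n\le C\HH^2/n$. \qed

\section{Lower Bound}
\label{app:lower}

The main work concerns a single item. A \emph{query tree} is a finite deterministic decision tree whose queries are votes or adjudications on that item. For $L\ge0$, let $\Delta_j^L$ be $\Delta_j$ restricted to levels $\ell\le L$, and put $H_L=\sum_j(r_j\Delta_j^L)^{1/2}$. By Lemma~\ref{lem:prop}(c), $H_L$ increases to a limit comparable to $H(\nu)$.

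\begin{lemma}[Information per unit cost]\label{lem:info}
Let $m_0>0$ and $L\ge0$. There is a bounded function $h$ with
\[
\int h\,d\nu=0,\qquad\int_{u>0}h\,d\nu\ge H_L/2,
\]
such that for every query tree applied to $U\sim\nu$, the variable $M=\E[h(U)\mid\text{answers}]$ satisfies $\E M^2\le C\,\E[\cost]$.
\end{lemma}

We may assume that the tree makes at least one query, since otherwise $M=0$.

\paragraph{Depth.}
Let $\tau$ be the number of votes and $S_k$ their partial sums. Define the \emph{depth} $D$ to be $\infty$ if the item is adjudicated. Otherwise let
\[
D=\Bigl\lfloor\log_2\max\bigl\{\sqrt\tau,\ \max_{k\le\tau}|S_k|\bigr\}\Bigr\rfloor\ge0 .
\]
Write $\PR_u$ for probability given $U=u$, and put $q_\ell=\PR_0(D\ge\ell)$.

A string of $k$ votes with sum $s$ has likelihood ratio $\Lambda_u$ with respect to $\PR_0$, where
\[
\log\Lambda_u=s\operatorname{artanh}u+\tfrac k2\log(1-u^2).
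\]
For $|u|\le1/2$, this gives $\log\Lambda_u\le2|us|$ and $|\log\Lambda_u|\le2|us|+ku^2$.

The event $\{D\ge\ell\}$ is settled at the first node where $k=4^\ell$, or $|S_k|=2^\ell$, or an adjudication is requested. At that node $|\log\Lambda_u|\le3$ if $\ell\ge1$ and $|u|\le2^{-\ell}$. Since $D\ge0$ always, we obtain for all $\ell\ge0$
\begin{equation}\label{eq:compare}
e^{-3}q_\ell\le\PR_u(D\ge\ell)\le e^3q_\ell\qquad(|u|\le2^{-\ell}).
\end{equation}
At a leaf of finite depth $d$ we have $|S_\tau|<2^{d+1}$ and $\tau<4^{d+1}$. Hence, for $\ell\ge1$ and $|u|\le2^{-\ell}$,
\begin{equation}\label{eq:leaf}
\log\Lambda_u\le2^{d+2-\ell},\qquad\text{and}\qquad
|\log\Lambda_u|\le3\cdot2^{d+1-\ell}\le3\quad\text{if }\ell>d .
\end{equation}

\paragraph{Reaching a level is costly.}
We next prove
\begin{equation}\label{eq:cost}
\sum_\ell\omega_\ell F_\ell\,q_\ell\le C\,\E[\cost].
\end{equation}
Fix $u$, and let $B=\sqrt\tau+\max_{k\le\tau}|S_k-ku|$. Doob's inequality gives $\E_uB^2\le C\E_u\tau$. If $D<\infty$, then $2^D\le B+|u|\tau$, so either $2^D\le2B$ or $2^D\le2|u|\tau$. Therefore
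\begin{equation}\label{eq:doob}
\E_u\bigl[\one\{D<\infty\}\min\{4^D,\,2^D/|u|\}\bigr]\le C\,\E_u\tau .
\end{equation}
Let $b_\ell\ge0$ be integers, and let $0\le v_\ell\le\min\{\omega_\ell,\,16\cdot4^\ell2^{b_\ell}\}$. Consider the sum of $v_\ell\one\{D\ge\ell+b_\ell\}$ over the levels with $|u|\le2^{-\ell}$. If $D=\infty$, it is at most $3c$ by Lemma~\ref{lem:prop}(a). If $D<\infty$, each nonzero term is at most $16\cdot2^\ell2^D$ and has $2^\ell\le\min\{2^D,1/|u|\}$. The sum is then at most $32\min\{4^D,2^D/|u|\}$. By \eqref{eq:doob},
\begin{equation}\label{eq:vb}
\sum_\ell v_\ell\int_{|u|\le2^{-\ell}}\PR_u(D\ge\ell+b_\ell)\,d\nu(u)\le C\,\E[\cost].
\end{equation}
Taking $b_\ell=0$ and $v_\ell=4^\ell/4$, and using \eqref{eq:compare}, gives
\begin{equation}\label{eq:cost0}
\sum_\ell z_\ell q_\ell\le C\,\E[\cost].
\end{equation}

It remains to gain the factor $\gamma_\ell$. Set $b_\ell=0$ if $\gamma_\ell<16$, which includes $\ell=0$. Otherwise choose $b_\ell\ge1$ with $2^{b_\ell}\le\gamma_\ell/8<2^{b_\ell+1}$. In both cases $v_\ell=\omega_\ell$ is allowed in \eqref{eq:vb}. By \eqref{eq:compare} and \eqref{eq:leaf}, for $|u|\le2^{-\ell}$,
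\[
e^{-3}q_\ell\le\PR_u(D\ge\ell+b_\ell)+e^{\gamma_\ell/4}\,\PR_0(\ell\le D<\ell+b_\ell).
\]
Multiply by $\omega_\ell$, integrate over $|u|\le2^{-\ell}$, and sum over $\ell$. The first terms on the right are controlled by \eqref{eq:vb}. For the second terms, $z_\ell=Z_\ell e^{1-\gamma_\ell}$ gives
\[
\omega_\ell F_\ell e^{\gamma_\ell/4}\le Z_\ell\gamma_\ell e^{1-3\gamma_\ell/4}\le CZ_\ell/\gamma_\ell .
\]
On $\{D=d\}$, a level contributes only if $\ell\le d<\ell+b_\ell$, and then $\gamma_\ell\ge2^{d-\ell}$. The total contribution on this event is at most
\[
C\sum_{\ell\le d}2^{\ell-d}Z_\ell\le C\sum_{\ell\le d}z_\ell .
\]
Its expectation under $\PR_0$ is at most $C\sum_\ell z_\ell q_\ell$. Now \eqref{eq:cost0} proves \eqref{eq:cost}.

\paragraph{The least favorable direction.}
For the rest of the proof of the lemma, keep only the levels $\ell\le L$, and write $\Delta_j$ for $\Delta_j^L$. On each side, order the items by increasing $|U|$, breaking ties with an auxiliary uniform variable. Let $A_j^s$ be the part of side $s$ between cumulative masses $r_j/2$ and $r_j$. These sets are disjoint and have mass $r_j/2$. Write $A_j=A_j^+\cup A_j^-$. If $\ell\in I_j$, then $F^\pm_\ell>r_j$, so $A_j\subseteq\{|U|\le2^{-\ell}\}$.

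For $\ell\in I_j$, let $s$ be a side with $F^s_\ell\ge F_\ell/2$, and let $N_\ell$ be the part of $\{|U|\le2^{-\ell}\}$ on that side. Put $p_j=\sqrt{r_j/\Delta_j}$ and
\[
h_\ell=\pm\,p_j\omega_\ell\Bigl(\frac{2F^s_\ell}{r_j}\one_{A_j^{-s}}-\one_{N_\ell}\Bigr),
\]
with the sign that makes $h_\ell$ nonnegative on side $+$. Then $h_\ell$ has mean zero and vanishes outside $\{|U|\le2^{-\ell}\}$. Moreover,
\[
\E[\Ys h_\ell]=p_j\omega_\ell F_\ell^s\ge\tfrac12p_j\omega_\ell F_\ell,\qquad
\E|h_\ell|\le2p_j\omega_\ell F_\ell .
\]
Let $h=\E[\sum_\ell h_\ell\mid U]$, which averages out the auxiliary variable. This function is bounded, has mean zero, and satisfies $\E[\Ys h]\ge\frac12\sum_jp_j\Delta_j=H_L/2$.

Write $M=M'+M''$, where $M'$ is the sum of $\E[h_\ell\mid\text{answers}]$ over $\ell\le D$, and $M''$ is the sum over $\ell>D$.

\paragraph{Levels that were reached.}
The depth is a function of the answers. Jensen's inequality therefore gives $\E M'^2\le2\E T_1^2+2\E T_2^2$, where
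\begin{align*}
T_1&=\sum_j\frac{2p_j}{r_j}\one_{A_j}\sum_{\ell\in I_j}\omega_\ell F_\ell\one\{D\ge\ell\},\\
T_2&=\sum_j\sum_{\ell\in I_j}p_j\omega_\ell\one\{D\ge\ell,\ |U|\le2^{-\ell}\}.
\end{align*}
The sets $A_j$ are disjoint, and the inner sum in $T_1$ is at most $\Delta_j$. Since $p_j^2\Delta_j=r_j$,
\[
T_1^2\le\sum_j\frac4{r_j}\one_{A_j}\sum_{\ell\in I_j}\omega_\ell F_\ell\one\{D\ge\ell\}.
\]
The set $A_j$ has mass $r_j$, so \eqref{eq:compare} yields $\E T_1^2\le C\sum_\ell\omega_\ell F_\ell q_\ell$.

For $\ell\in I_j$ we have $\Delta_j\ge\omega_\ell F_\ell\ge\omega_\ell r_j$, and hence $p_j\omega_\ell\le\sqrt{\omega_\ell}$. The levels that contribute to $T_2$ form an initial segment. By Lemma~\ref{lem:prop}(a),
\[
T_2^2\le25\sum_\ell\omega_\ell\one\{D\ge\ell,\ |U|\le2^{-\ell}\}.
\]
Using \eqref{eq:compare} again, $\E T_2^2\le C\sum_\ell\omega_\ell F_\ell q_\ell$.

\paragraph{Levels that were not reached.}
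Fix a leaf of finite depth $d$. We may assume that level $d+1$ is among those kept, since otherwise $M''=0$ at this leaf. Let $\mathsf p_0$ be the probability of the leaf under $\PR_0$, and let $\mathsf p$ be its probability when $U\sim\nu$. By \eqref{eq:leaf},
\begin{equation}\label{eq:den}
\mathsf p\ge e^{-3}F_{d+1}\,\mathsf p_0 .
\end{equation}
Let $\ell>d$ with $\ell\in I_j$. Because $h_\ell$ has mean zero, \eqref{eq:leaf} also gives
\[
\mathsf p\,\bigl|\E[h_\ell\mid\text{leaf}]\bigr|
=\mathsf p_0\bigl|\E[h_\ell(\Lambda_U-1)]\bigr|
\le C\mathsf p_0\,2^{d-\ell}p_j\omega_\ell F_\ell
=C\mathsf p_0\,2^d\,p_j2^\ell g_\ell .
\]

We now sum within a block. For any finite set of levels, $(\sum2^\ell)^2\le4\sum4^\ell$. By Lemma~\ref{lem:prop}(b), $g_\ell\le g_{d+1}$ for $\ell>d$. With all sums taken over $\ell\in I_j$, $\ell>d$, the Cauchy--Schwarz inequality gives
\begin{align*}
\sum2^\ell g_\ell
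&=\int_0^{g_{d+1}}\sum2^\ell\one\{g_\ell>x\}\,dx\\
&\le2\int_0^{g_{d+1}}\Bigl(\sum4^\ell\one\{g_\ell>x\}\Bigr)^{1/2}dx
\le2\sqrt{g_{d+1}\Delta_j}.
\end{align*}
Block $j$ thus contributes at most $C\mathsf p_02^d\sqrt{g_{d+1}r_j}$ to $\mathsf p|M''|$.

Every block that contains a level $\ell>d$ has $r_j<m_{d+1}\le F_{d+1}$, and the $r_j$ decrease geometrically. Hence
\[
\mathsf p\,|M''|\le C\mathsf p_0\,2^d\sqrt{g_{d+1}F_{d+1}} .
\]
Combining this with \eqref{eq:den} and $g_{d+1}\le g_d$,
\[
\mathsf p\,M''^2\le C\mathsf p_0\,4^dg_d=C\mathsf p_0\,\omega_dF_d .
\]
Summing over leaves gives $\E M''^2\le C\sum_d\omega_dF_dq_d$.

We have shown that $\E M^2\le C\sum_\ell\omega_\ell F_\ell q_\ell$. Lemma~\ref{lem:info} now follows from \eqref{eq:cost}. \qed

\paragraph{From one item to the frame.}
Let $h_w$ be the function of Lemma~\ref{lem:info} for $\nu_w$, with $h_w=0$ if $m_0=0$. It is built from conditional distribution and quantile functions, so it is jointly measurable. For $B_0<\infty$, define
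\[
h(w,u)=\sgn(a(w))\,h_w(u)\,\one\{\sup|h_w|\le B_0\}.
\]
This function is bounded and satisfies $\E[h\mid W]=0$. Letting $B_0\to\infty$ and then $L\to\infty$, monotone convergence gives
\begin{equation}\label{eq:deriv}
\sup_{L,B_0}\E[a\Ys h]\ge\HH/C .
\end{equation}

Consider any protocol. Its data consist of the $W_i$, the external randomization, and all answers. Put $h_i=h(W_i,U_i)$ and $M_i=\E[h_i\mid\text{data}]$. Each choice of query is determined by earlier data, so the likelihood of $(U_1,\dots,U_N)$ factors over items. The $U_i$ are therefore independent given the data, and $M_i$ is the function of item $i$'s own answers that appears in Lemma~\ref{lem:info}. In particular, $\E[M_iM_k]=\E[h_ih_k]=0$ for $i\ne k$.

Truncate the protocol after finitely many queries. Condition on all $W_k$, on the external randomization, and on the margins and potential votes of all items other than $i$. The queries on item $i$ then form a query tree, and $U_i\sim\nu_{W_i}$. Lemma~\ref{lem:info} bounds the conditional mean of $M_i^2$ by $C$ times the conditional expected cost of item $i$. Bounded martingale convergence removes the truncation. Summing over items,
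\begin{equation}\label{eq:fisher}
\E\Bigl(\sum_iM_i\Bigr)^2=\sum_i\E M_i^2\le C\,\E[\cost].
\end{equation}

\paragraph{Proof of the lower bound in Theorem~\ref{thm:main}.}
Let $\hat\theta$ be valid at $P$, with finite variance and expected cost at most $n$. For any bounded $h$ with mean zero and any small $\delta$, let $P_\delta=(1+\delta h)P$. Validity gives
\[
\E\Bigl[\hat\theta\prod_i(1+\delta h_i)\Bigr]=\theta(P)+\delta\,\E[a\Ys h].
\]
Comparing the coefficients of $\delta$,
\begin{equation}\label{eq:cr}
\E[a\Ys h]=\operatorname{Cov}\Bigl(\hat\theta,\sum_ih_i\Bigr)=\operatorname{Cov}\Bigl(\hat\theta,\sum_iM_i\Bigr).
\end{equation}
For the direction constructed above, \eqref{eq:deriv}, \eqref{eq:fisher} and the Cauchy--Schwarz inequality give $\Var(\hat\theta)\ge\HH^2/(Cn)$. For $h=a\Ys-\theta(P)$, the first equality in \eqref{eq:cr} gives $\Var(\hat\theta)\ge\Var(a\Ys)/N$. Averaging the two bounds completes the proof. \qed

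\paragraph{Proof of the lower bound in Theorem~\ref{thm:lam}.}
Take $h$ as in \eqref{eq:deriv}, and choose $\delta_0>0$ with $\delta_0\sup|h|\le\kappa$. Then $P_\delta\in\mathcal N$ for $|\delta|\le\delta_0$. The likelihood ratio of the data is $\prod_i(1+\delta M_i)$, so the score is $\sum_iM_i/(1+\delta M_i)$.

The $i$th term of the score equals $\E_\delta[h_i/(1+\delta h_i)\mid\text{data}]$. As before, these terms are orthogonal under $P_\delta$. Condition on everything except item $i$. The law of this item under $P_\delta$ has density between $1/2$ and $3/2$ with respect to its law under $P$, so Lemma~\ref{lem:info} still applies, with a larger constant. The Fisher information therefore satisfies $I(\delta)\le C\,\E_\delta[\cost]\le Cn$.

We use the van Trees inequality \citep{gill1995}. Let a prior have an absolutely continuous density that vanishes at the ends of its interval, with Fisher information $I_0$. For a regular family and a smooth target $\psi(\delta)$, every estimator has Bayes risk at least $(\E\psi')^2/(\E I(\delta)+I_0)$. Our family is regular because its likelihood ratio is a polynomial in $\delta$ that is bounded away from zero. The squared-cosine prior on $[-\delta_0,\delta_0]$ has $I_0=\pi^2/\delta_0^2$. Thus
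\[
\mathcal R_n\ge\frac{(\E[a\Ys h])^2}{Cn+\pi^2/\delta_0^2}.
\]
Let $n\to\infty$ and apply \eqref{eq:deriv}. \qed

\section{Proofs for Section~\ref{sec:results}}
\label{app:cons}

\paragraph{Proposition~\ref{prop:label}.}
Write $H^\star$ for the integral, and assume $m_0>0$. Since $K^\star$ is nonincreasing, $H^\star\asymp\sum_{j\ge1}\sqrt{r_jK^\star(r_j)}$. Lemma~\ref{lem:labeler} gives $K^\star(r_j)\le C\bar K_{j+2}$. Hence $H^\star\lesssim H$ by Lemma~\ref{lem:prop}(c).

Conversely, suppose $H^\star<\infty$. A labeler with error at most $m_0/2$ must make a query with probability at least $1/2$, so $K^\star(r_j)\ge1/2$ for $j\ge1$. Choose labelers with error at most $r_j$ and expected cost at most $2K^\star(r_j)$. Nest them as in \eqref{eq:Y}, with infinitely many tiers, $\varepsilon=0$, $a\equiv1$, and $K^\star(r_j)$ in place of $\bar K_j$. The calculation in Appendix~\ref{app:upper} gives a valid procedure with expected cost at most $n$ and variance at most $1/N+C{H^\star}^2/n$. Compare this with the lower bound in Theorem~\ref{thm:main} for constant $W$, and let $N\to\infty$. This gives $H\lesssim H^\star$. \qed

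\paragraph{Proposition~\ref{prop:bal}.}
It suffices to treat one law $\nu$. We have $r_j\le F_\ell$ for $\ell\in I_j$, and $\sqrt{\gamma_\ell}\le\gamma_\ell\le Z_\ell/z_\ell$. Therefore
\[
H\lesssim\sum_\ell F_\ell\sqrt{\omega_\ell}\le\sum_\ell2^{-\ell}Z_\ell\lesssim1+\sum_\ell2^\ell F_\ell\lesssim\E\min\{\sqrt c,1/|U|\}.
\]
The last step uses the fact that $4^\ell\le4c$ on relevant levels.

Now suppose that $\nu$ is $\eta$-balanced. Then $r_j\le F_\ell\le2r_j/\eta$ for $\ell\in I_j$. If $\ell'$ is the last level of $I_j$, Lemma~\ref{lem:prop}(a) gives
\[
\sum_{\ell\in I_j}F_\ell\sqrt{\omega_\ell}\le\frac{10r_j}{\eta}\sqrt{\omega_{\ell'}}\le\frac{10}{\eta}\sqrt{r_j\Delta_j}.
\]
Hence $H\gtrsim\eta\sum_\ell F_\ell\sqrt{\omega_\ell}$. Balance implies that $U\ne0$ almost surely and that $m_\ell>0$ whenever $F_\ell>0$. So for almost every $U$, the last relevant level with $|U|\le2^{-\ell}$ has either $\omega_\ell=c$ or $\omega_\ell\ge4^\ell\ge1/(4U^2)$. It follows that $\sum_\ell F_\ell\sqrt{\omega_\ell}\ge\frac12\E\min\{\sqrt c,1/|U|\}$. \qed

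\paragraph{Proposition~\ref{prop:log}.}
The density bounds make $\nu_W$ balanced with $\eta=\min\{f_0u_0,\,f_0/(2f_1)\}$. They also show that $\E[\min\{\sqrt c,1/|U|\}\mid W]$ is of order $1+\log c$. The first statement follows from Proposition~\ref{prop:bal}.

For the second, note that $\one\{u>0\}$ is not a polynomial on $[-u_0,u_0]$. So there is a bounded function $\varphi$ on this interval that is orthogonal to all polynomials of degree at most $k$ and has $\int_0^{u_0}\varphi=1$. Let $f(u\mid w)$ be the conditional density. Set $h=\sgn(a(w))\varphi(u)/f(u\mid w)$ on the interval, and $h=0$ elsewhere. Then $\E[h\mid W]=0$ and $\E[a\Ys h]=\E|a|$.

The likelihood of an item that is not adjudicated is a polynomial in $u$ of degree at most $k$, so $M_i=0$ for such an item. For the other items $|M_i|\le\sup|\varphi|/f_0$, and their expected number is at most $n/c$. By \eqref{eq:cr} and the orthogonality of the $M_i$,
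\[
\Var(\hat\theta)\ge\Bigl(\frac{f_0\,\E|a|}{\sup|\varphi|}\Bigr)^2\frac cn. \qed
\]

\paragraph{Proposition~\ref{prop:learn}.}
Start from the design in Appendix~\ref{app:upper} with $n=\bar nN/16$. Its floor $\varepsilon$ depends only on $c$ and $\bar n$. Modify each labeler so that it adjudicates once it has used $\lceil c\rceil$ votes. This at most doubles its cost and does not increase its error. Round each $\pi_j$ up to a power of $1/2$. This at most doubles the cost again and preserves the variance bound.

There are at most $\lceil c\rceil$ tiers. Each item is therefore handled by one of a finite set $\mathcal D$ of rules, where $\mathcal D$ depends only on $c$ and $\bar n$. Every rule in $\mathcal D$ has bounded cost and returns a bounded, design-unbiased $\widetilde Y$. We have shown that, for each $P$, some measurable map from features to $\mathcal D$ has mean cost at most $\bar n/4$ and satisfies
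\[
\Var(a\widetilde Y)\le\Var(a\Ys)+C\HH^2/\bar n .
\]

List as $d_1,d_2,\dots$ the maps into $\mathcal D$ that are constant on each of finitely many disjoint rational boxes and on the complement of their union. Every measurable map into $\mathcal D$ is a limit in $P$-probability of maps on this list. By boundedness, their mean costs and second moments converge as well.

On a pilot of $\lceil\sqrt N\rceil$ items, run each of $d_1,\dots,d_{\lceil\log N\rceil}$ with fresh votes. This costs $o(N)$. Among the maps with average cost at most $\bar n/2$, select one with the smallest average of $(a\widetilde Y)^2$. Select $d_1$ if there is none. Apply the selected map to the remaining items, and average $a\widetilde Y$ over them.

Conditionally on the pilot, this estimator is unbiased. Hoeffding's inequality and a union bound show that all pilot averages are within $o(1)$ of their means with probability tending to one. All the maps give $a\widetilde Y$ the same mean, so comparing second moments is the same as comparing variances. Boundedness then gives the stated cost and variance bounds. \qed

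\paragraph{Proposition~\ref{prop:logit}.}
Along the path $P_\delta$ used for Theorem~\ref{thm:lam}, the law of $X$ is fixed. By the implicit function theorem, $\beta_1(P_\delta)$ is continuously differentiable near $\delta=0$, with derivative $\E[a\Ys h]$ at zero. For sufficiently small $\delta_0$, the derivative is at least half this value on $[-\delta_0,\delta_0]$. The van Trees argument then gives the lower bound.

For the upper bound, the design does not change with $N$. The pairs $(X_i,\widetilde Y_i)$ are i.i.d.\ and bounded, and $\E[\widetilde Y\mid W,U]=\Ys$. The empirical score is the gradient of a concave function whose expectation is maximized at $\beta$, with nonsingular Hessian $-\Sigma$. A Taylor expansion therefore gives
\[
\sqrt N(\hat\beta_1-\beta_1)=N^{-1/2}\sum_ia(W_i)\{\widetilde Y_i-\expit(X_i^\top\beta)\}+o_p(1).
\]
Each summand has mean zero and variance
\[
\Var\bigl[a\{\Ys-\expit(X^\top\beta)\}\bigr]+\E[a^2(\widetilde Y-\Ys)^2].
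\]
By Appendix~\ref{app:upper}, the last term is at most $C\HH^2/\bar n$. \qed

\end{document}
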